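# Recommending with Recommendations, Without Subspace Angles

Claude

*Autonomous unpublished manuscript*

## Abstract

A new service can shorten its learning period by using the recommendations that its users already receive elsewhere. Durvasula, Wang, and Kominers formalized this idea as a contextual linear bandit, and showed that their Rec2 algorithm competes with a skyline that knows how the two services are related. We give a short proof of their main theorem, for the same algorithm. We write each user as a linear combination of the users seen during exploration, and then apply the same weights to the noisy data. The source coordinates carry no noise, so the result already lies in the set that the algorithm estimates. The proof needs no sin-theta theorem, alignment of bases, pseudoinverse estimate, or net argument for the noise. It also removes a conditioning factor from the bound.

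## 1 Introduction

Consider a restaurant platform that can see each user's grocery recommendations. These say a good deal about the user's taste in restaurants, but the platform must first learn how to translate between the two domains. The Rec2 algorithm of Durvasula, Wang, and Kominers [1] learns the translation from a small *beta group* of users. It then assigns every user a low-dimensional subspace of plausible preferences and runs the LowOFUL bandit algorithm [2] around that subspace. The main theorem of [1] bounds the regret of this second phase.

The central step is to show that every user's true preferences lie near the assigned subspace. The proof in [1] bounds the angle between the true and estimated singular spaces, aligns their bases, and moves the user from one space to the other. This move disturbs the user's grocery coordinates. They must then be restored with a pseudoinverse, whose norm requires a further perturbation bound.

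We choose a move that leaves the grocery coordinates fixed. Suppose a user's preferences are the average of those of two beta users. Averaging the two *estimated* profiles gives exactly the right groceries and nearly the right restaurants. The same holds for any linear combination with small weights. If the weights lie in the leading *right* singular space of the data, the combination also lies in the algorithm's estimated space. Such weights exist by a dimension count.

The other two steps are short as well, and we prove both.

| Step | Proof in [1] | This paper |
|---|---|---|
| Distance to the subspace | Sin-theta theorem, basis alignment, pseudoinverse correction, two uses of Weyl's inequality | One use of Weyl's inequality and a dimension count |
| Exploration noise | Net argument with a separate tail bound | One application of the inequality that LowOFUL already uses |
| Regret of one user | Quoted from [2] | The usual optimism argument, with Hadamard's inequality |

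Section 2 sets out the model and earlier work. Section 3 describes the algorithm and states the results, and Section 4 concludes. The proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Framework

We use the one-source, one-target model of [1]. User $u\in[U]$ has an unknown vector $\theta^u\in\mathbb R^n$. The source and target tasks are unknown matrices $A\in\mathbb R^{a\times n}$ and $B\in\mathbb R^{b\times n}$ of full row rank. The agent is given every $A\theta^u$.

At time $h\in[H]$, user $u_h$ arrives and the agent picks an arm $x$ from a finite subset $\mathcal A_h$ of the unit ball. It observes
$$X_h=\langle x,B\theta^{u_h}\rangle+\eta_h,$$
where the $\eta_h$ are independent, centered, and $1$-subgaussian. The arrivals and decision sets are fixed in advance.

The *common information* is $\kappa=\dim(\operatorname{Row}(A)\cap\operatorname{Row}(B))/b$. The matrix obtained by stacking $A$ on $B$ has rank $r=a+(1-\kappa)b$. Let $\mathcal U\in\mathbb R^{(a+b)\times r}$ hold its left singular vectors, and write
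$$z^u:=\begin{bmatrix}A\theta^u\\ B\theta^u\end{bmatrix}=\mathcal U\phi^u .$$
The maps $\pi_A$ and $\pi_B$ select the first $a$ and last $b$ coordinates. Unmarked norms are Euclidean or operator norms, $\|x\|_V^2=x^\top Vx$, and $\sigma_j$ is the $j$th largest singular value.

Users are normalized so that $\|z^u\|=\|\phi^u\|\le1$. This is how the hypothesis $\|\theta^u\|\le 1$ is used in [1, Appendix A.3], which identifies $\theta^u$ with $\phi^u$. Appendix B treats other scales and shows that the theorem of [1] fails without such a normalization.

### 2.2 Related Work

**Explore and Refine Approaches.** The model, the algorithm, and the regret bound (3) below are due to [1]. We know of no other proof of that bound. LowOFUL and its guarantee are due to Jun et al. [2], building on [3, 4]. Lemma 3 is their result, proved by the standard argument of [3]. Its determinant estimate splits the coordinates into a head and a tail, an idea also found in [4, 5]. A related problem, learning a user subspace from offline data, is studied in [6].

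**Synthetic Controls.** Representing a new unit as a combination of donor units is the idea behind synthetic controls [7]. Synthetic interventions [8] take the weights from a leading singular space. We borrow this viewpoint for the analysis only, and the algorithm never computes our weights.

**Subspace Perturbation.** The proof in [1] uses sin-theta estimates from [9]. The convenient bound of [10, Theorem 5] would shorten that step, but it would leave the alignment and the pseudoinverse in place. Both also appear in a recent analysis of a similar predictor under general subspace perturbations [11]. We instead use the fact that a matrix maps its right singular space to its left one, a familiar starting point in row-wise perturbation theory [12].

## 3 Regret with One Source and One Target

**Learning from the Beta Group.** In the first $H_0$ rounds, each of the users $1,\dots,U_0$ is served the same $m=H_0/U_0$ arms. These arms are drawn independently from $\frac1{\sqrt b}\mathcal N(0,I_b)$ and form the rows of $D\in\mathbb R^{m\times b}$. Least squares gives an estimate of each beta user's $B\theta^u$. Collecting the errors as the columns of $\Delta\in\mathbb R^{b\times U_0}$, the true and observed matrices are
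$$M=\begin{bmatrix}z^1&\cdots&z^{U_0}\end{bmatrix},\qquad \widehat M=M+\begin{bmatrix}0\\ \Delta\end{bmatrix}.$$
Let $\widehat{\mathcal U}$ hold the top $r$ left singular vectors of $\widehat M$, and set
$$\widehat S_u=\{\pi_By:\ y\in\operatorname{Col}(\widehat{\mathcal U}),\ \pi_Ay=A\theta^u\},\qquad k=\min\{b,(1-\kappa)b+1\}.$$

If $\pi_A\widehat{\mathcal U}$ has rank $a$, then $\widehat S_u$ is an affine space of dimension $r-a=(1-\kappa)b$. The algorithm takes $E_u$ to be its linear span, extended to dimension $k$ if necessary. If the rank is smaller, $E_u$ may be any $k$-dimensional subspace. We need to control
$$L^u:=\operatorname{dist}(B\theta^u,E_u).$$

Let $\sigma=\sigma_r(M)$, which is written $\sigma_{\min}(M)$ in [1]. The main lemma is deterministic.

**Lemma 1 (Transfer).** *If $\|\Delta\|\le\varepsilon<\sigma$, then $L^u\le 2\varepsilon/(\sigma-\varepsilon)$ for every $u\in[U]$.*

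Fix $\delta,\delta'\in(0,1)$. As in [1], let
$$q=\frac{\sqrt{bU_0(b+\log(2/\delta))}}{\sqrt{H_0/U_0}-C\big(\sqrt b+\sqrt{\log(4/\delta)}\big)},$$
where the denominator is assumed positive. Any constant $C\ge\sqrt2$ will do.

**Lemma 2 (Exploration).** *If $U_0\ge2$, then $\|\Delta\|\le\sqrt2\,q$ with probability at least $1-\delta$.*

**Refining with LowOFUL.** After time $H_0$, user $u$ appears $H_u\le N:=H/U$ times. In particular, this holds when all users appear equally often. Each user gets a separate copy of LowOFUL, whose input $L$ is meant to bound $L^u$. With $P_u$ the orthogonal projector onto $E_u$, put
$$\ell=\log(1+N),\qquad \lambda_\perp=\frac{\tau^2N}{k\ell},\qquad \Lambda=P_u+\lambda_\perp(I-P_u).$$
As in the analyses of [1, 2], $\lambda_\perp$ is fixed over time. The parameter $\tau\ge1$ covers two tunings: $\tau=1$ is the choice in [2] and [1, Appendix C], while the calculation in [1, Appendix A.4] corresponds to $\tau=\ell$.

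Number the user's visits $t=1,\dots,H_u$, and define
$$V_t=\Lambda+\sum_{j\le t}x_jx_j^\top,\qquad \widehat\mu_t=V_t^{-1}\sum_{j\le t}X_jx_j,\qquad \Gamma_t=\log\frac{\det V_t}{\det\Lambda},$$
$$\sqrt{\beta_t}=\sqrt{\Gamma_t+2\log(1/\delta')}+1+\sqrt{\lambda_\perp}\,L .$$
At visit $t$, LowOFUL plays an available arm $x_t$ maximizing $\langle x,\widehat\mu_{t-1}\rangle+\sqrt{\beta_{t-1}}\|x\|_{V_{t-1}^{-1}}$. The high-probability guarantee of [2], and hence that of [1], concerns the pseudo-regret
$$\mathrm{LowOFUL}^u_{H_u}=\sum_{t\le H_u}\langle x_t^*-x_t,B\theta^u\rangle,$$
where $x_t^*$ is the best arm available at visit $t$.

**Lemma 3 (LowOFUL Bound [2]).** *Condition on the exploration phase, and suppose $L\ge L^u$. With probability at least $1-\delta'$,*
$$\mathrm{LowOFUL}^u_{H_u}\le4\sqrt{Nk\ell}\,\Big(1+\sqrt{2k\ell+2\log(1/\delta')}\Big)+4\tau NL .$$

**The Regret Bound.** The three lemmas combine to give the following.

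**Theorem 4.** *Suppose that $\sigma>\sqrt2\,q$ and*
$$L\ge L_*:=\frac{2\sqrt2\,q}{\sigma-\sqrt2\,q}.$$
*Then, with probability at least $1-(U\delta'+\delta)$,*
$$\sum_{u\in[U]}\mathrm{LowOFUL}^u_{H_u}\le4\sqrt{UHk\ell}\,\Big(1+\sqrt{2k\ell+2\log(1/\delta')}\Big)+4\tau HL. \tag{1}$$

The algorithm in [1] is run with the input
$$\bar L=\sqrt2\,\Big(1+\big(s-\sqrt2Z\big)^{-1}\Big)Z,\qquad\text{where}\quad Z=\frac q{\sigma-q},\quad s=\sigma_{\min}(\pi_A\mathcal U). \tag{2}$$
This input is admissible in Theorem 4, with its constants exactly as printed.

**Corollary 5 (Main Theorem of [1]).** *Suppose that $\sigma>q$, $s>\sqrt2Z$, $\kappa<1$, and $H\ge2U$. Run the algorithm with $L=\bar L$ and any $\tau\in[1,\ell]$. With probability at least $1-(U\delta'+\delta)$,*
$$\sum_{u\in[U]}\mathrm{LowOFUL}^u_{H_u}\le O\bigg((1-\kappa)b\sqrt{UH}\log\frac HU\sqrt{\log\frac1{\delta'}}+H\Big(1+\big(s-\sqrt2Z\big)^{-1}\Big)Z\log\frac HU\bigg). \tag{3}$$

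The condition $\sigma>q$ is stated in [1], and the other three are implicit there. That proof inverts a lower bound $s-\sqrt2Z$, replaces $(1-\kappa)b+1$ by $O((1-\kappa)b)$, and replaces $\log(1+H/U)$ by $O(\log(H/U))$. Theorem 4 needs none of these three conditions.

Theorem 4 also allows the smaller input $L=L_*$. With $\tau=1$ and $\sigma\ge2q$, the approximation term is then $O(HZ)$. It has no factor $1/s$, which can be arbitrarily large even when $\sigma=1$.

## 4 Conclusion

The guarantee for Rec2 follows from two properties of its data: the beta group spans all users, and the source coordinates are exact. Together they produce a nearby point of $\widehat S_u$ directly. Since Lemma 1 is deterministic, it applies to any exploration policy, adaptive or not, for which $\|\Delta\|$ can be bounded.

## A Proofs

We use two standard probability bounds. Versions of both also underlie the proof in [1], the first through LowOFUL.

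**Fact A** ([3, Theorem 1]). *Let $x_t$ be predictable vectors, let $\eta_t$ be adapted and conditionally $1$-subgaussian, and fix $\Lambda\succ0$. Put $\xi_t=\sum_{j\le t}\eta_jx_j$ and $V_t=\Lambda+\sum_{j\le t}x_jx_j^\top$. With probability at least $1-p$, for all $t\ge0$,*
$$\|\xi_t\|^2_{V_t^{-1}}\le\log\frac{\det V_t}{\det\Lambda}+2\log\frac1p .$$

**Fact B** ([13, Theorem II.13]). *If $G\in\mathbb R^{m\times b}$ has independent standard Gaussian entries and $m\ge b$, then $\sigma_b(G)\ge\sqrt m-\sqrt b-\sqrt{2\log(1/p)}$ with probability at least $1-p$.*

### A.1 Proof of Lemma 1

If $\sigma\le3\varepsilon$, the claimed bound is at least $1$, while $L^u\le\|B\theta^u\|\le1$. So assume $\sigma>3\varepsilon$.

Let $\mathcal R$ be the span of the top $r$ right singular vectors of $\widehat M$, so that $\widehat M\mathcal R\subseteq\operatorname{Col}(\widehat{\mathcal U})$. Weyl's inequality gives $\sigma_r(\widehat M)\ge\sigma-\varepsilon$. Hence, for $c\in\mathcal R$,
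$$\|Mc\|\ge\|\widehat Mc\|-\varepsilon\|c\|\ge(\sigma-2\varepsilon)\|c\|. \tag{4}$$
Thus $M$ maps $\mathcal R$ injectively into $\operatorname{Col}(\mathcal U)$. Both spaces have dimension $r$, so the map is onto. In particular, $\pi_A\widehat M\mathcal R=\pi_AM\mathcal R=\operatorname{Col}(A)=\mathbb R^a$. So $\pi_A\widehat{\mathcal U}$ has rank $a$, and $\widehat S_u\subseteq E_u$.

Given any user $u$, choose $c\in\mathcal R$ with $Mc=z^u$. Then
$$\widehat Mc=\begin{bmatrix}A\theta^u\\ B\theta^u+\Delta c\end{bmatrix}\in\operatorname{Col}(\widehat{\mathcal U}),$$
which says that $B\theta^u+\Delta c\in\widehat S_u$. By (4) and $\sigma>3\varepsilon$,
$$L^u\le\|\Delta c\|\le\frac{\varepsilon\|z^u\|}{\sigma-2\varepsilon}\le\frac{2\varepsilon}{\sigma-\varepsilon}.\qquad\blacksquare$$

### A.2 Proof of Lemma 2

The denominator of $q$ is positive, so $m>b$ and $D$ has full column rank almost surely. Condition on $D$.

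View the exploration phase as a single regression in $\mathbb R^{bU_0}$, with feature $e_{u_h}\otimes x_h$ at time $h$. Its Gram matrix is $Q=I_{U_0}\otimes D^\top D$, and its normal equations give $\xi_{H_0}=Q\operatorname{vec}(\Delta)$. Apply Fact A with $\Lambda=Q$, so that $V_{H_0}=2Q$. With probability at least $1-\delta/2$,
$$\tfrac12\|D\Delta\|_F^2=\|\xi_{H_0}\|^2_{(2Q)^{-1}}\le bU_0\log2+2\log(2/\delta)\le U_0\big(b+\log(2/\delta)\big).$$
By Fact B, with probability at least $1-\delta/2$, the number $\sqrt b\,\sigma_b(D)$ is at least the denominator of $q$. On both events,
$$\|\Delta\|\le\|D\Delta\|_F/\sigma_b(D)\le\sqrt2\,q.\qquad\blacksquare$$

### A.3 Proof of Lemma 3

Write $\mu=B\theta^u$ and $T=H_u$. We have $\widehat\mu_t-\mu=V_t^{-1}(\xi_t-\Lambda\mu)$. Since $V_t\succeq\Lambda$,
$$\|\Lambda\mu\|_{V_t^{-1}}\le\|\mu\|_\Lambda\le1+\sqrt{\lambda_\perp}\,L.$$
So by Fact A, with probability at least $1-\delta'$, we have $\|\widehat\mu_t-\mu\|_{V_t}\le\sqrt{\beta_t}$ for all $t$.

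Work on this event, and put $w_t=\|x_t\|_{V_{t-1}^{-1}}$. By Cauchy–Schwarz and the choice of $x_t$,
$$\langle x_t^*,\mu\rangle\le\langle x_t,\widehat\mu_{t-1}\rangle+\sqrt{\beta_{t-1}}\,w_t\le\langle x_t,\mu\rangle+2\sqrt{\beta_{t-1}}\,w_t.$$
The regret at each visit is also at most $2$, and $1\le\beta_{t-1}\le\beta_T$. It is therefore at most $2\sqrt{\beta_T}\min(1,w_t)$. Now $\min(1,w_t^2)\le2\log(1+w_t^2)$ and $1+w_t^2=\det V_t/\det V_{t-1}$. Summing with Cauchy–Schwarz gives
$$\mathrm{LowOFUL}^u_{T}\le\sqrt{8N\beta_T\Gamma_T}. \tag{5}$$

To bound $\Gamma_T$, take an orthonormal basis whose first $k$ vectors span $E_u$, so that $\Lambda$ is diagonal. The diagonal entries $d_i\ge 0$ of $\sum_tx_tx_t^\top$ sum to at most $N$. By Hadamard's inequality, $\det V_T$ is at most the product of its diagonal entries. Hence
$$\Gamma_T\le\sum_{i\le k}\log(1+d_i)+\sum_{i>k}\log\Big(1+\frac{d_i}{\lambda_\perp}\Big)\le k\ell+\frac N{\lambda_\perp}\le2k\ell .$$
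Substituting into (5) and using $\sqrt{Nk\ell\lambda_\perp}=\tau N$ proves the lemma. $\blacksquare$

### A.4 Proof of Theorem 4

If $U_0\ge2$, Lemmas 1 and 2 show that $L^u\le L_*$ for all $u$ with probability at least $1-\delta$. If $U_0=1$, then $\sigma>0$ forces $b\le r\le1$, so $E_u=\mathbb R^b$ and $L^u=0$. Now apply Lemma 3 to each of the $U$ users, take a union bound, and sum. $\blacksquare$

### A.5 Proof of Corollary 5

Put $\varepsilon=\sqrt2\,q$, so that $\sqrt2Z=\varepsilon/(\sigma-q)$. The columns of $\mathcal U$ are orthonormal, so $\sqrt2Z<s\le1$. This gives $\sigma>q+\varepsilon$. Using in turn $s\le1$, the inequality $\frac1x+\frac1y\ge\frac4{x+y}$, and $2q\ge\varepsilon$, we get from (2) that
$$\bar L\ge\frac{\varepsilon}{\sigma-q}+\frac{\varepsilon}{\sigma-q-\varepsilon}\ge\frac{4\varepsilon}{2\sigma-2q-\varepsilon}\ge\frac{2\varepsilon}{\sigma-\varepsilon}=L_* .$$
So (1) holds with $L=\bar L$.

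Since $\kappa<1$, we have $k\le2(1-\kappa)b$ and $U\ge U_0\ge r\ge2$. We may thus assume $\delta'\le1/2$, as the claim is otherwise vacuous. Finally, $H\ge2U$ gives $1\le\tau\le\ell\le2\log(H/U)$. With these estimates, (1) implies (3). $\blacksquare$

## B The Role of the Normalization

This appendix is not needed for the proofs above. Suppose only that $\|B\theta^u\|\le1$ and $\|z^u\|\le\rho$ for some $\rho\ge1$. The last display of Appendix A.1 gains a factor $\rho$ and nothing else changes, so Theorem 4 holds with $\rho L_*$ in place of $L_*$.

Some dependence on scale is unavoidable: the conditions $\|\theta^u\|\le1$ and $\|B\theta^u\|\le1$ alone do not imply (3). To see this, take a large integer $T$, standard Gaussian noise, and
$$n=b=U_0=2T+1,\qquad U=H_0=b^6,\qquad \delta=U\delta'=1/T.$$
Let $B=I_b$ and $A=K[\,I_{b-1}\ \ 0\,]$ with $K\ge1$. The beta users are $e_1/K,\dots,e_{b-1}/K,e_b$. The remaining users are divided evenly among the types $e_1,\dots,e_{b-1}$. After exploration, each user appears $T$ times and faces the arms $e_1,\dots,e_{b-1}$, with ties broken by a fixed rule. Here $(1-\kappa)b=1$, $\sigma=1$, $s\ge1/\sqrt2$, and $q=O(1/T)$. So (3) would make the expected regret after exploration $o(H)$ as $T\to\infty$, uniformly in $K$.

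Since $U_0=r$, we have $\operatorname{Col}(\widehat{\mathcal U})=\operatorname{Col}(\widehat M)$ almost surely. A user of type $e_i$ is therefore assigned
$$E_u=\operatorname{span}(e_i/K+\Delta e_i,\ e_b+\Delta e_b).$$
The pair $(\Delta e_i,\Delta e_b)$ has a density that does not depend on $i$. As $K\to\infty$, the law of $E_u$ thus converges in total variation to a law that does not depend on $i$.

Until LowOFUL plays $e_i$, it sees only $E_u$ and pure noise. Under the limiting law, it therefore plays $e_i$ within $T$ visits with probability at most $T/(b-1)=1/2$, on average over $i$. Every other arm has regret $1$. For large $K$ the expected regret is $\Omega(H)$, contradicting (3).
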